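\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bias}{\mathrm{bias}}
\allowdisplaybreaks

\title{The Exact Efficiency Bound for Value Functionals\\ under Optimal Treatment Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The share of a population treated by the first-best rule, like other value functionals of that rule, is an integral over the set where the conditional average treatment effect (CATE) is nonnegative. Existing theory gives its rate of convergence and a normal limit under undersmoothing. We determine its exact asymptotic minimax risk, over all estimators and for every continuous bowl-shaped loss of polynomial growth. After scaling by an explicit integral over the decision boundary, this risk equals that of estimating a univariate H\"older function at a point in white noise. The proof turns the sample into one observation from the univariate model. It also gives asymptotically normal estimators without undersmoothing, uniformly valid confidence intervals, and a closed form for the shortest one-sided interval. With $d$ covariates, smoothness $s\ge2$, and an unknown continuous design, the results hold whenever $s>(d-1)/2$.
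\end{abstract}

\section{Introduction}

This paper asks how accurately a value functional of the first-best treatment rule can be estimated, and answers with an exact constant.

The data are $n$ independent copies of an outcome $Y$, a binary treatment $D$, and covariates $X\in\cX=[0,1]^d$ with density $f_0$. For $a\in\{0,1\}$, let $\mu_a(x)$ and $\sigma_a^2(x)$ be the mean and variance of $Y$ given $X=x$ and $D=a$, and put
\[
q_a(x):=f_0(x)\,P(D=a\mid X=x),\qquad \tau_a^2:=\sigma_a^2/q_a .
\]
Under unconfoundedness the CATE is $h:=\mu_1-\mu_0$. Given a target density $f$ and a known function $v_0$, the value functional is
\begin{equation}\label{eq:V}
V(h):=\int\ind\{h(x)\ge0\}\,w(x)\,dx,\qquad w:=v_0f .
\end{equation}
The choice $v_0\equiv1$ gives the share treated. Each $\mu_a$ is H\"older of order $s>1$ with constant $L_a$.

Chen, Chen and Gao (2025, Theorems 3 and 4; hereafter CCG) prove that a sieve plug-in estimator of $V(h)$ is asymptotically normal at a one-dimensional nonparametric rate. Their result concerns a fixed law, identifies the order of the variance, and removes the bias by undersmoothing. Since $V$ is irregular, the usual information bound cannot say how much precision such a procedure gives up.

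We supply the missing bound. Let $M:=\{h=0\}$, let $\cH$ be $(d-1)$-dimensional Hausdorff measure, and define
\begin{equation}\label{eq:Theta}
\Theta(P):=\Bigg[\sum_{a=0}^1\int_M L_a^{\frac1{s+1}}\Big(\frac{|w|}{\|\nabla h\|}\Big)^{\frac{2s+1}{s+1}}\tau_a^{\frac{2s}{s+1}}\,d\cH\Bigg]^{\frac{s+1}{2s+1}},
\qquad r_n(P):=\Theta(P)\,n^{-\frac s{2s+1}} .
\end{equation}
Our main result, Theorem~\ref{thm:exact}, is
\[
\lim_{n\to\infty}\ \inf_{\hat V}\ \sup_P\ \E_P\,\ell\Big(\frac{\hat V-V(h)}{r_n(P)}\Big)=R_s(\ell).
\]
Here $R_s(\ell)$ is the minimax risk for estimating a function of one variable at a point, with unit H\"older constant and unit white noise. It depends only on $s$ and the loss $\ell$. The dimension, the design and the shape of the unknown boundary enter only through $\Theta$. For one-sided confidence intervals the optimum has a closed form (Theorem~\ref{thm:onesided}).

The construction also yields a normal limit under less smoothness than CCG need. They assume a bounded Hessian and a product condition on the first-stage error and its gradient. With the usual sup-norm rates for an undersmoothed sieve, that condition requires $s>d$. For $s\ge2$ we require $s>(d-1)/2$. Some values $s<2$ are covered too, including every $s>1$ when $d=1$. If the design is known, the bound is attained whenever
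\begin{equation}\label{eq:dstar}
d<d^*(s):=\min\{2s^2-s,\ 4s-1-2/s\},
\end{equation}
and it cannot be attained when $d>d^*(s)$. In return, we use a different estimator, take $s$ and the $L_a$ as given, and assume that $q_a$ and $\sigma_a$ are continuous. The results are asymptotic, and we do not study finite-sample performance.

\subsubsection*{Closely Related Literature}

Besides CCG, the nearest work is Chen and Gao (2026). They prove that $n^{-s/(2s+1)}$ is a minimax lower bound for upper contour integrals and, given enough smoothness, attain this rate with plug-in, split-sample and leave-one-out sieve estimators. Qiao (2021) obtains the same rate for surface integrals over density level sets. Cattaneo, Titiunik and Yu (2025) treat effects along a known boundary. Munch and Gerds (2026) study the distribution function of the CATE and obtain a cube-root limit under high-level conditions. To our knowledge, no exact minimax constant for \eqref{eq:V} has been derived.

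The univariate benchmark is classical. The scaling argument is due to Low (1992) and Donoho and Low (1992). Donoho and Liu (1991) and Donoho (1994) developed the theory of affine procedures, and Zhao (1997) solved the affine problem for $s=2$. Affine estimators need not be exactly minimax (Sacks and Strawderman, 1982), which is why we transfer arbitrary decision rules, in the spirit of Brown and Low (1996). The bias-aware intervals and the excess-length criterion come from Donoho (1994) and Armstrong and Koles\'ar (2018), who treat linear functionals over convex classes; Imbens and Wager (2019) apply related ideas to known multivariate boundaries. Our functional is nonlinear and its boundary is unknown. We remove the nonlinearity by a second-order correction whose truncation follows an idea of Kerkyacharian and Picard (1996) and Robins, Li, Tchetgen and van der Vaart (2008).

\medskip
Section~\ref{sec:model} gives the model and explains the form of $\Theta$. Section~\ref{sec:est} constructs the estimators and confidence intervals. Section~\ref{sec:eff} states the efficiency bounds. All proofs are in Appendix~\ref{app}.

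\section{Model Setup and the Univariate Benchmark}\label{sec:model}

\subsection{The Model and the Functional}

Write $s=k+\gamma$ with $k$ an integer and $0<\gamma\le1$. Let
\[
[g]_s:=\sup_{x\ne x'}\frac{\|\nabla^kg(x)-\nabla^kg(x')\|}{\|x-x'\|^\gamma},
\]
where the norm of a symmetric $k$-linear form $T$ is $\sup_{\|e\|=1}|T(e,\dots,e)|$. Fix $L_0,L_1>0$, a number $c_0\in(0,1/2]$, and a modulus of continuity. Put $\epsilon:=Y-\mu_D(X)$.

\begin{assumption}[Model]\label{as:model} For $a\in\{0,1\}$:
\begin{itemize}
\item[(a)] Design and noise: $q_a$ and $\sigma_a^2$ take values in $[c_0,1/c_0]$ and have the given modulus of continuity, and $\E[|\epsilon|^3\mid X,D]\le\sigma_D^3(X)/c_0$.
\item[(b)] Smoothness: $\|\mu_a\|_\infty<1/c_0$ and $[\mu_a]_s\le L_a$.
\end{itemize}
\end{assumption}

\begin{assumption}[Functional]\label{as:fun}\leavevmode
\begin{itemize}
\item[(a)] Weight: $w$ is Lipschitz on $\cX$.
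\item[(b)] Regular level set: $|h|+\|\nabla h\|>c_0$ on $\cX$, and $\int_M|w|\,d\cH>c_0$.
\item[(c)] Edge of the support: either $w=0$ on $\partial\cX$, or $|h|+\|\nabla_Fh\|>c_0$ on each of the $2d$ closed faces $F$ of $\cX$, where $\nabla_F$ is the gradient along $F$.
\end{itemize}
\end{assumption}

Part (c) lets $M$ cross $\partial\cX$ transversally. Let $\cP$ be the class of laws satisfying both assumptions. A limit holds \emph{uniformly} if it holds along every sequence $P_n\in\cP$. The upper bounds use one more condition.

\begin{assumption}[Dimension]\label{as:dim}
We have $d<d^*(s)$. If $d\ge2s+1$, then $q_0$ and $q_1$ are known. If $d\ge2s+2$, then in addition the extension of $w$ by zero is in $C^2(\R^d)$.
\end{assumption}

Since $2s+1<d^*(s)$ for $s\ge2$, Assumption~\ref{as:dim} holds automatically when $s\ge2$ and $s>(d-1)/2$.

\subsection{The Univariate Benchmark}

Let $\cU:=\{U:\R\to\R:[U]_s\le1\}$. In the benchmark problem one estimates $U(0)$ from
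\begin{equation}\label{eq:wn}
Z(\phi)=\int\phi\,U+W(\phi),\qquad\phi\in C_c(\R),
\end{equation}
where $W$ is standard Gaussian white noise. A \emph{loss} is a continuous function $\ell$ of at most polynomial growth, with $\ell(0)=0$, that is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. Estimators may be randomized throughout. Define
\[
R_s(\ell):=\inf_\delta\sup_{U\in\cU}\E_U\,\ell\big(\delta(Z)-U(0)\big),\qquad
A_s:=\sup\{U(0):U\in\cU,\ \|U\|_2\le1\}.
\]
Let $\cK$ be the set of kernels $K\in C_c(\R)$ with $\int K=1$ and $\int t^jK(t)\,dt=0$ for $1\le j\le k$. For $K\in\cK$ put $\bias(K):=\sup_{U\in\cU}|\int KU-U(0)|$. Taylor's theorem shows that $\bias(K)$ is finite, and hence so are $R_s(\ell)$ and $A_s$.

\subsection{Why the Problem Is Exactly One-Dimensional}

This subsection is heuristic, apart from the identities \eqref{eq:ident}. Write $b:=n^{-1/(2s+1)}$, so that $1/(nb)=b^{2s}$. The derivative of $V$ in direction $u$ is $\int_M\omega u\,d\cH$, with $\omega=w/\|\nabla h\|$. Each $y\in M$ and each treatment arm thus pose a univariate problem on the normal line through $y$. Give this problem the bandwidth $b\beta_a(y)$, where
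\begin{equation}\label{eq:beta}
\beta_a:=\Big(\frac{|\omega|\tau_a^2}{\Theta L_a}\Big)^{1/(s+1)} .
\end{equation}
Substitution in \eqref{eq:Theta} gives, with $0/0=0$,
\begin{equation}\label{eq:ident}
\sum_a\int_M|\omega|L_a\beta_a^s\,d\cH=\Theta,\qquad
\sum_a\int_M\frac{\omega^2\tau_a^2}{\beta_a}\,d\cH=\Theta^2,\qquad
\sum_a\int_M\frac{L_a^2\beta_a^{2s+1}}{\tau_a^2}\,d\cH=1 .
\end{equation}
Rescale each line by its bandwidth, average the lines with weights $\pm\omega$, and divide by $r_n$. The first identity says that the averaged signal is in $\cU$, and the second that the averaged noise is standard. The third says that nothing is lost in the worst case: rescaled copies of one $U\in\cU$, placed on all the lines, carry together just the information in \eqref{eq:wn}.

The bandwidth must vary for these statements to hold at once. With a common bandwidth, the same averaging replaces $\Theta$ by
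\[
\Big(\sum_a\int_M|\omega|L_a\,d\cH\Big)^{\frac1{2s+1}}\Big(\sum_a\int_M\omega^2\tau_a^2\,d\cH\Big)^{\frac s{2s+1}} .
\]
By H\"older's inequality this is larger, unless \eqref{eq:beta} is constant where $w\neq0$.

\section{Estimation and Inference of the Value Functional}\label{sec:est}

\subsection{Known Target Density $f$}\label{sec:known}

Set aside subsamples $I_0,\dots,I_3$, each of size $N=\lfloor n/\log n\rfloor$, and call the rest $I_*$. Subsample $I_3$ is used only in Section~\ref{sec:unknown}. Partition $\cX$ into dyadic cubes of side $2^{-j}$, and let $\Pi_j$ be the $L^2(dx)$ projection onto functions that are polynomials of degree at most $k$ on each cube. Derivatives of such functions are taken cube by cube. For a linear functional $\xi$, put $\Pi_j\xi:=\sum_\psi\xi[\psi]\psi$, where $\psi$ runs over orthonormal polynomial bases of the cubes.

\paragraph{Step 1: pilot.} From $I_0$ compute the smooth estimators $\tilde\mu_a$ and $\tilde\tau_a$ of Lemma~\ref{lem:pilot}. The resolution of $\tilde\mu_a$ is $\lambda=2^{-j_0}\asymp(\log^3n/n)^{1/(2s+d)}$. Put
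\[
\tilde h:=\tilde\mu_1-\tilde\mu_0,\quad \Delta:=h-\tilde h,\quad S:=\{\tilde h=0\},\quad G:=\|\nabla\tilde h\|,\quad \nu:=\nabla\tilde h/G .
\]

\paragraph{Step 2: linear functionals.} For $m\in\{1,2,*\}$ we estimate $\int g\mu_a$ from $I_m$. If $d<2s+1$, let $\hat\mu_a^m[g]$ be the integral of $g$ against the least squares fit, in arm $a$, of piecewise polynomials of degree $k$ on dyadic cubes of side $\varrho\asymp n^{-2/(2s+1+d)}$. If $d\ge2s+1$, let
\[
\hat\mu_a^m[g]:=\int g\tilde\mu_a+\frac1{|I_m|}\sum_{i\in I_m}\frac{\ind\{D_i=a\}}{q_a(X_i)}\,g(X_i)\big(Y_i-\tilde\mu_a(X_i)\big).
\]
In both cases put $\hat\Delta^m[g]:=\hat\mu^m_1[g]-\hat\mu^m_0[g]-\int g\tilde h$.

\paragraph{Step 3: second-order correction.} The quadratic term in the expansion of $V$ at $\tilde h$ is $Q(\Delta,\Delta)$, where
\[
Q(u,v):=\int_Su\Big(Hv-\frac w{G^2}\,\partial_\nu v\Big)d\cH,\qquad
H:=\ind\{d\ge2s+2\}\Big(\frac{w\,\nu'\nabla^2\tilde h\,\nu}{2G^3}-\frac{\operatorname{div}(w\nu)}{2G^2}\Big).
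\]
The term in $H$ is dropped for $d<2s+2$ because it is then negligible. Let $\Gamma_{j_0}:=\Pi_{j_0}$ and $\Gamma_j:=\Pi_j-\Pi_{j-1}$ for $j>j_0$. For a small $\eta=\eta(s,d)>0$, define
\[
\hat Q:=\sum_{(i,j)\in\mathcal J}Q(\Gamma_i\hat\Delta^1,\Gamma_j\hat\Delta^2),\qquad
\mathcal J:=\{(i,j):i,j\ge j_0,\ 2^{-is-j(s-1)}\ge b^sn^{-\eta}\}.
\]
Let $\cB_t$ be the set of points of $\cX$ within distance $t$ of $\partial\cX$. Let $\zeta:\cX\to[0,1]$ have Lipschitz constant $\log^2n$, vanish on $\cB_{1/\log^2n}$, and equal one off $\cB_{2/\log^2n}$. With $2^{-j_1}\asymp b$, put
\[
\bar V:=V(\tilde h)+\hat Q+\int_S(1-\zeta)\frac wG\,\Pi_{j_1}\hat\Delta^1\,d\cH .
\]

\paragraph{Step 4: averaging the normal lines.} Let $\tilde\omega:=\zeta w/G$. Define $\hat\Theta$ and $\hat\beta_a$ by \eqref{eq:Theta} and \eqref{eq:beta}, with $(S,\tilde\omega,\tilde\tau_a)$ in place of $(M,\omega,\tau_a)$, and put $\hat r:=\hat\Theta b^s$. For $\phi\in C_c(\R)$, define the function $g_{a,\phi}$ by
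\[
\int g_{a,\phi}\,u=\int_S\tilde\omega(y)\int\phi(t)\,u\big(y+tb\hat\beta_a(y)\nu(y)\big)\,dt\,d\cH(y)\quad\text{for all continuous }u,
\]
and set
\[
Z_n(\phi):=\hat r^{-1}\big(\hat\mu_1^*[g_{1,\phi}]-\hat\mu_0^*[g_{0,\phi}]\big).
\]
These statistics are well defined with probability $1-O(1/n)$. Otherwise set $\hat r=b^s$ and the others to zero.

\begin{thm}[Reduction to the univariate problem]\label{thm:reduce}
Let Assumptions \ref{as:model}--\ref{as:dim} hold. There are a $\sigma$-field $\cF_n$ and an $\cF_n$-measurable random function $U_n\in\cU$, depending on $P$, such that, uniformly:
\begin{itemize}
\item[(a)] $\hat r/r_n(P)\to1$ in probability;
\item[(b)] $V(h)=\bar V+\hat r\,U_n(0)+o_p(b^s)$;
\item[(c)] for fixed orthonormal $\phi_1,\dots,\phi_J\in C_c(\R)$, the law of $\big(Z_n(\phi_j)-\int\phi_jU_n\big)_{j\le J}$ given $\cF_n$ converges weakly to $N(0,I_J)$ in probability.
\end{itemize}
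\end{thm}

A univariate rule $\delta$ therefore suggests the estimator $\bar V+\hat r\,\delta(Z_n)$. Linear rules give normal limits. Let $\mathrm{cv}_\alpha(t)$ be the $1-\alpha$ quantile of $|N(t,1)|$.

\begin{thm}[Normality without undersmoothing]\label{thm:clt}
Let Assumptions \ref{as:model}--\ref{as:dim} hold, let $K\in\cK$, and put $\hat V_K:=\bar V+\hat rZ_n(K)$. There is an $\cF_n$-measurable $B_n$ with $|B_n|\le\bias(K)$ such that, uniformly and conditionally on $\cF_n$,
\[
\frac{\hat V_K-V(h)}{\hat r}-B_n\ \overset d\longrightarrow\ N(0,\|K\|_2^2).
\]
The interval $\hat V_K\pm\hat r\|K\|_2\,\mathrm{cv}_\alpha(\bias(K)/\|K\|_2)$ has asymptotic coverage at least $1-\alpha$, uniformly over $\cP$.
\end{thm}

Replacing $K$ by $K(\cdot/\theta)/\theta$ multiplies $\bias(K)/\|K\|_2$ by $\theta^{s+1/2}$. Letting $\theta\to0$ slowly thus gives a centered standard normal limit for the $t$-statistic, as in CCG.

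\begin{Remark}[Coverage without a regular level set]
Report the interval only if $\tilde h$ satisfies Assumption~\ref{as:fun}(b,c) with $c_0/2$, and report $\R$ otherwise. On the event of Lemma~\ref{lem:pilot} and for large $n$, Lemma~\ref{lem:geom} shows that every $P\in\cP$ passes this check, and that any law which passes satisfies Assumption~\ref{as:fun}(b,c) with $c_0/4$. Coverage is then uniform over all laws satisfying Assumption~\ref{as:model}, and the length on $\cP$ is unchanged with probability tending to one.
\end{Remark}

\subsection{Unknown Target Density $f=f_0$}\label{sec:unknown}

Now let $f=f_0$ be unknown. Assumption~\ref{as:fun}(a) is taken to mean that $v_0$ is Lipschitz and $f_0$ has Lipschitz constant at most $1/c_0$. From $I_0$ compute a smoothed histogram $\tilde f$ at resolution $\lambda_f=2^{-j_f}\asymp(\log^2n/n)^{1/(d+2)}$. We make three changes.
\begin{itemize}
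\item Replace $V(\tilde h)$ by the average of $\ind\{\tilde h(X_i)\ge0\}v_0(X_i)$ over $I_3$.
\item Elsewhere replace $w$ by $v_0\tilde f$.
\item Add to $\bar V$ the sum of $\int_S(v_0/G)(\Gamma_i\hat\Delta^1)(\Gamma^f_j\hat\Delta_f)\,d\cH$ over all $i\ge j_0$ and $j\ge j_f$ with $2^{-is-j}\ge b^sn^{-\eta}$.
\end{itemize}
Here $\hat\Delta_f[g]:=N^{-1}\sum_{i\in I_3}g(X_i)-\int g\tilde f$, and $\Gamma_j^f$ is defined like $\Gamma_j$ but starting from $j_f$.

\begin{thm}\label{thm:unknown}
Let Assumptions \ref{as:model}--\ref{as:dim} hold with $d<2s+1$. With these changes, Theorems \ref{thm:reduce} and \ref{thm:clt} hold for unknown $f=f_0$.
\end{thm}

\section{Efficiency Bounds for the Value Functional}\label{sec:eff}

\subsection{Exact Minimax Risk}

Give $\cP$ the topology of uniform convergence of $(\mu_a,q_a,\sigma_a)_{a=0,1}$. This topology ignores the shape of the error law, so every nonempty open set contains laws with Gaussian errors. Call $P\in\cP$ \emph{slack} if, for both $a$, we have $\mu_a\in C^\infty(\cX)$, $[\mu_a]_s<L_a$, and, when $s$ is an integer, $\nabla^s\mu_a=0$ on $M$. Call $\cN\subseteq\cP$ \emph{admissible} if it is open and contains a slack law.

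A law with affine regression functions is always slack. If $s$ is not an integer, every nonempty open set is admissible: dilate $\mu_a$ slightly about the center of $\cX$, mollify it, and multiply it by a constant just below one.

\begin{thm}[Exact efficiency bound]\label{thm:exact}
In the setting of Theorem~\ref{thm:reduce} or Theorem~\ref{thm:unknown}, for every loss $\ell$ and every admissible $\cN$,
\[
\lim_{n\to\infty}\ \inf_{\hat V}\ \sup_{P\in\cN}\ \E_P\,\ell\Big(\frac{\hat V-V(h)}{r_n(P)}\Big)=R_s(\ell).
\]
For each $\ell$, one sequence of estimators has maximal risk at most $R_s(\ell)+o(1)$ over all of $\cP$. The lower bound holds without Assumption~\ref{as:dim}, even if $q_a$ and $\sigma_a$ are known.
\end{thm}

The bound is therefore local as well as global. Small neighborhoods nearly reveal $M$, so not knowing the boundary costs nothing to first order. When $d<2s+1$, the same is true of the propensity score and the covariate density.

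\begin{Remark}[Design of the experiment]
Minimizing the integrand of \eqref{eq:Theta} over the propensity score gives
\[
P(D=a\mid X=x)\ \propto\ \big(L_a\sigma_a^{2s}(x)\big)^{1/(2s+1)}\qquad\text{on }M .
\]
This rule takes the place of Neyman allocation for value functionals.
\end{Remark}

\subsection{Shortest One-Sided Confidence Intervals}

Fix $\alpha,\alpha'>0$ with $\alpha+\alpha'<1$. Let $z_p$ be the standard normal $p$-quantile and put $z:=z_{1-\alpha}+z_{1-\alpha'}$. Say that excess length $c$ is \emph{attainable} on $\cN$ if some lower confidence bound $\underline V$ satisfies
\[
\liminf_n\inf_{P\in\cN}P\big(\underline V\le V(h)\big)\ge1-\alpha,\qquad
\liminf_n\inf_{P\in\cN}P\big(V(h)-\underline V\le c\,r_n(P)\big)\ge1-\alpha' .
\]

\begin{thm}\label{thm:onesided}
In the setting of Theorem~\ref{thm:exact}, the infimum of the attainable excess lengths is
\[
c^*=2A_s\,(z/2)^{2s/(2s+1)} .
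\]
Every $c>c^*$ is attained on all of $\cP$ by $\underline V=\hat V_K-\hat r\,(\bias(K)+z_{1-\alpha}\|K\|_2)$ for some $K\in\cK$.
\end{thm}

\subsection{Scope of the Results}

The following auxiliary fact shows that the restriction \eqref{eq:dstar} is not caused by our construction.

\begin{prop}\label{prop:range}
Let $d>d^*(s)$, and let $\cP$ contain a law with affine regression functions. Then no estimator has error $O_p(n^{-s/(2s+1)})$ uniformly over $\cP$, even if $q_a$ and $\sigma_a$ are known.
\end{prop}

Three cases remain open. They are the borderline $d=d^*(s)$, an unknown design with $2s+1\le d<d^*(s)$, and, for integer $s$, the lower bound on neighborhoods that contain no slack law.

\appendix
\section{Main Proofs}\label{app}

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$ or $P$. Until the proof of Theorem~\ref{thm:unknown}, $f$ is known. Put $\kappa:=\max(1,\lambda^{s-2})$. Then $b\le C\lambda$ and $\kappa\lambda\le n^{-c}$. Comparing exponents, the two inequalities in \eqref{eq:dstar} give the first two bounds in
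\begin{equation}\label{eq:exps}
\lambda^s\le bn^{-c},\qquad\lambda^{3s-2}\le b^sn^{-c},\qquad\lambda^{2s}\le b^sn^{-c}\ \text{ if }d<2s+2 .
\end{equation}

\subsection{Lemmas for the Estimator}

\begin{lem}\label{lem:geom}
Let $P\in\cP$, and let $\|g-h\|_{C^1}$ be at most a small constant. For $t>0$:
\begin{itemize}
\item[(a)] the part of $\{g=0\}$ in any ball of radius $t$ has $\cH$-measure at most $Ct^{d-1}$, and $\{|g|\le t\}$ has volume at most $Ct$;
\item[(b)] $\int_{\{g=0\}\cap\cB_t}|w|\,d\cH\le Ct$ and $\int_{\{|g|\le t\}\cap\cB_t}|w|\,dx\le Ct^2$.
\end{itemize}
Moreover:
\begin{itemize}
\item[(c)] Let $P_n\in\cP$ have CATE $h_n$, and let $\|g_n-h_n\|_{C^1}\to0$. Let $F_n$ be equicontinuous, with $\|\tilde F_n-F_n\|_\infty\to0$ and $|F_n|+|\tilde F_n|\le C|w|$. Then $\int_{\{g_n=0\}}\tilde F_n\,d\cH-\int_{\{h_n=0\}}F_n\,d\cH\to0$.
\end{itemize}
The condition $\int_M|w|\,d\cH>c_0$ is not used.
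\end{lem}

\begin{proof}
The gradients $\nabla h$ are bounded and equicontinuous over $\cP$. So there is a fixed grid such that, on each cell, either $|g|\ge c$ or some $\partial_ig$ has constant sign and $|\partial_ig|\ge c$. In the second case the zero set is a Lipschitz graph over the other coordinates, and each line in direction $i$ meets $\{|g|\le t\}$ in length at most $Ct$. This proves (a).

If $w=0$ on $\partial\cX$, then $|w|\le Ct$ on $\cB_t$, and (b) follows from (a). Otherwise, in a cell meeting a face we may take direction $i$ parallel to that face. Distance to the face is then one of the graph coordinates, and (b) follows by Fubini's theorem.

For (c), pass to a subsequence along which $h_n$ converges in $C^1$ and $F_n$ converges uniformly. By (b), we may multiply both integrands by a fixed cutoff vanishing near $\partial\cX$, at an arbitrarily small cost. By the implicit function theorem, the local graphs of both zero sets converge in $C^1$ to the same limit. The two integrals therefore have the same limit.
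\end{proof}

It follows that $\Theta$ is continuous on $\cP$ and, by H\"older's inequality, bounded away from zero and infinity. It also follows that Assumption~\ref{as:fun} survives small $C^1$ perturbations of a given $h$.

\begin{lem}\label{lem:pilot}
Under Assumption~\ref{as:model}, there are $C^\infty$ estimators $\tilde\mu_a$, based on $I_0$, such that with probability $1-O(1/n)$
\[
\|\nabla^j(\tilde\mu_a-\mu_a)\|_\infty\le C\lambda^{s-j}\ \ (0\le j\le k),\qquad[\tilde\mu_a]_s\le C,\qquad\|\nabla^2\tilde\mu_a\|_\infty\le C\kappa .
\]
There are also estimators $\tilde\tau_a\in[c_0,1/c_0]$, with Lipschitz constant $O(\log n)$, such that $\|\tilde\tau_a-\tau_a\|_\infty=o_p(1)$ uniformly.
\end{lem}

\begin{proof}
We use the standard median device. Split $I_0$ into $\lceil\log^2n\rceil$ blocks of size $n'\asymp\lambda^{-2s-d}$. For each block and each dyadic cube $A$ of side $\lambda$ and center $x_A$, regress $Y$ on the monomials of degree at most $k$ in $(X-x_A)/\lambda$, using the observations with $X\in A$ and $D=a$. The Gram matrix divided by $n'\lambda^d$ has entries of variance $o(1)$, and its mean has eigenvalues in $[c,C]$. When it is well conditioned, the fitted coefficients estimate the rescaled Taylor coefficients with conditional bias and standard deviation $O(\lambda^s)$. So with probability at least $3/4$ all errors are at most $C\lambda^s$. By Hoeffding's inequality, the coordinatewise medians over blocks obey this bound on all cubes with probability $1-O(1/n)$.

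Let $p_A$ be the resulting polynomials. Put $\tilde\mu_a=\sum_A\chi_Ap_A$, where $(\chi_A)$ is a smooth partition of unity supported on the doubled cubes, with $\|\nabla^j\chi_A\|_\infty\le C\lambda^{-j}$. If $p_x$ is the Taylor polynomial of $\mu_a$ at $x$, then $\tilde\mu_a-p_x=\sum_A\chi_A(p_A-p_x)$. Its $j$th derivative at $x$ is $O(\lambda^{s-j})$ for $j\le k+1$. This gives the first and third bounds. For the second, use $j=k+1$ at distances below $\lambda$ and $j=k$ at larger distances.

For $\tilde\tau_a^2$, take a grid with $\lceil\log n\rceil$ cells per side. On each cell, divide the mean squared residual in arm $a$ by the histogram estimate of $q_a$. Truncate to $[c_0^2,c_0^{-2}]$ and glue in the same way. The residuals are within $O(\lambda^s)$ of the errors, and $\epsilon^2$ has a bounded moment of order $3/2$. The cell averages therefore converge at a polynomial rate, which survives a union bound. The modulus of continuity controls the bias.
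\end{proof}

Let $\cF_n$ be generated by $I_0$ and, if $d<2s+1$, also by the pairs $(X_i,D_i)$ in $I_1\cup I_2\cup I_*$. Write $\E_n$ for expectation given $\cF_n$.

\begin{lem}\label{lem:lin}
There is an event $\mathcal E\in\cF_n$ of probability $1-O(1/n)$ on which the bounds on $\tilde\mu_a$ hold and
\[
\hat\mu_a^m[g]=\int g(\mu_a+e_a^m)+\xi_a^m[g],\qquad\|e_a^m\|_\infty\le b^sn^{-c},\qquad\E_n\,\xi_a^m[g]^2\le C\|g\|_2^2/|I_m| .
\]
Here $e_a^m$ is $\cF_n$-measurable. Given $\cF_n$, the linear functionals $\xi_a^m$ are centered and independent across $m$. If $d<2s+1$ and $\Pi$ is the projection at resolution $\varrho$, then
\begin{equation}\label{eq:lsvar}
\E_n\,\xi_a^m[g]^2=(1+o(1))\,|I_m|^{-1}\int(\Pi g)^2\tau_a^2 ,
\end{equation}
and $\xi_a^m[g]$ is a combination of the errors in arm $a$ with coefficients $O(\|g\|_\infty/|I_m|)$.
\end{lem}

\begin{proof}
For $d\ge2s+1$ this is immediate, with $e_a^m=0$. For $d<2s+1$ we have $\varrho\le bn^{-c}$ and $N\varrho^d\ge n^c$. On a cube $A$, let $\Psi$ be the vector of orthonormal polynomials, so that $\|\Psi\|\le C\varrho^{-d/2}$. Let $\hat M_0$ and $\hat M_1$ be the averages over $I_m$ of $\ind\{D=a\}\Psi\Psi'$ and $\ind\{D=a\}\sigma_a^2\Psi\Psi'$. By Bernstein's inequality and continuity, with probability $1-O(1/n)$ and uniformly in $A$,
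\[
\hat M_0=q_a(x_A)I+o(1),\qquad\hat M_1=q_a(x_A)\sigma_a^2(x_A)I+o(1).
\]
Least squares reproduces polynomials, so its conditional bias is $O(\varrho^s)$ on this event. With $v=\int_Ag\Psi$, the coefficient of $\epsilon_i$ is $v'\hat M_0^{-1}\Psi(X_i)/|I_m|$. The cube contributes variance $v'\hat M_0^{-1}\hat M_1\hat M_0^{-1}v/|I_m|$. Summing over cubes gives \eqref{eq:lsvar}.
\end{proof}

We work on $\mathcal E$ from now on. There $G\ge c_0/2$ on $S$, and Taylor's theorem gives $|\langle y-y',\nu(y)\rangle|\le C\kappa\|y-y'\|^2$ for $y,y'\in S$. If $x=y+t\nu(y)$ and $x'=y'+t'\nu(y')$ with $|t|,|t'|\le c/\kappa$, it follows that $\langle x-x',y-y'\rangle\ge\|y-y'\|^2/2$. So the \emph{normal coordinates} $(y,t)$ are unique and are Lipschitz functions of $x$, with bounded constant. Their Jacobian is
\begin{equation}\label{eq:jac}
\mathsf J(y,t)=1+t\operatorname{div}\nu(y)+O(\kappa^2t^2),\qquad|\operatorname{div}\nu|\le C\kappa .
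\end{equation}
A point within $c/\kappa$ of $S$ has such coordinates whenever its nearest point on $S$ is interior to $\cX$.

\begin{lem}\label{lem:exp}
On $\mathcal E$, $\ V(h)=V(\tilde h)+\int_S(w/G)\Delta\,d\cH+Q(\Delta,\Delta)+O(b^sn^{-c})$.
\end{lem}

\begin{proof}
Let $t_0=C_1\lambda^s$ with $C_1$ large. For $y\in S\setminus\cB_{t_0}$, both $h$ and $\tilde h$ increase with slope at least $c$ along $y+t\nu(y)$, $|t|\le t_0$. Hence $h$ has exactly one zero $t=T(y)$ on this segment. A point where $\ind\{h\ge0\}\ne\ind\{\tilde h\ge0\}$ satisfies $|\tilde h|\le C\lambda^s$. Unless it is in $\cB_{2t_0}$, it is within $t_0$ of $S$ and lies on one of the segments. Therefore
\begin{equation}\label{eq:tube}
V(h)-V(\tilde h)=-\int_{S\setminus\cB_{t_0}}\int_0^{T(y)}w(y+t\nu)\,\mathsf J(y,t)\,dt\,d\cH(y)+\text{edge term}.
\end{equation}
By Lemma~\ref{lem:geom}(b) the edge term is $O(\lambda^{2s})$. So is the contribution of $S\cap\cB_{t_0}$ to the two surface integrals in the statement. If $d\ge2s+2$, then $|w|\le Ct^2$ and $\|\nabla w\|\le Ct$ on $\cB_t$, and these bounds improve to $O(\lambda^{3s})$. In both cases they are negligible by \eqref{eq:exps}.

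Suppose $d<2s+2$. With $\Delta$ and its derivative evaluated at $y$,
\[
h(y+t\nu)=\Delta+(G+\partial_\nu\Delta)t+O(|t|^{\min(s,2)}),
\]
so that
\[
T=-\frac\Delta G+\frac{\Delta\,\partial_\nu\Delta}{G^2}+O(\lambda^{3s-2}+\lambda^{s^2}+\lambda^{2s}).
\]
The inner integral in \eqref{eq:tube} is $wT+O(\kappa\lambda^{2s})$, and $\kappa\lambda^{2s}\le\lambda^{2s}+\lambda^{3s-2}$. Now apply \eqref{eq:exps}.

Suppose $d\ge2s+2$. Then \eqref{eq:dstar} forces $s>2$, so $\kappa=1$. Writing $\tilde h''=\nu'\nabla^2\tilde h\,\nu$, we have
\[
h(y+t\nu)=\Delta+(G+\partial_\nu\Delta)t+\tfrac12\tilde h''t^2+O(\lambda^{s-2}t^2+|t|^{\min(s,3)}),
\]
so that
\[
T=-\frac\Delta G+\frac{\Delta\,\partial_\nu\Delta}{G^2}-\frac{\tilde h''\Delta^2}{2G^3}+O(\lambda^{3s-2}+\lambda^{s^2}).
\]
By \eqref{eq:jac}, the inner integral is $wT+\frac12\operatorname{div}(w\nu)T^2+O(\lambda^{3s})$. Substitute for $T$ and apply \eqref{eq:exps}.
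\end{proof}

Let $\partial^0$ be the identity and $\partial^1$ any first partial derivative. For $p\in\{0,1\}$, polynomial reproduction and scaling give
\begin{equation}\label{eq:proj}
\|\partial^p(g-\Pi_jg)\|_\infty\le C[g]_s2^{-j(s-p)},\qquad\|\partial^p\Pi_jg\|_\infty\le C2^{jp}\|g\|_\infty .
\end{equation}
For $\xi=\xi_a^m$ and fixed $\varphi\in L^2(S)$, we also have
\begin{equation}\label{eq:noise}
\E_n|\partial^p\Pi_j\xi(x)|^2\le\frac{C2^{j(d+2p)}}{|I_m|},\qquad
\E_n\Big(\int_S\varphi\,\partial^p\Pi_j\xi\,d\cH\Big)^2\le\frac{C2^{j(1+2p)}}{|I_m|}\|\varphi\|^2_{L^2(S)} .
\end{equation}
Indeed, both quantities have the form $\xi[g]$. The values of $\|g\|_2^2$ are $\sum_\psi|\partial^p\psi(x)|^2$ and $\sum_\psi(\int_S\varphi\,\partial^p\psi\,d\cH)^2$. Use $|\partial^p\psi|^2\le C2^{j(d+2p)}$ and, for the second, the Cauchy--Schwarz inequality and Lemma~\ref{lem:geom}(a) on each cube.

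\begin{lem}\label{lem:quad}
If $\eta$ is small enough, then $\E_n(\hat Q-Q(\Delta,\Delta))^2\le b^{2s}n^{-c}$ on $\mathcal E$.
\end{lem}

\begin{proof}
We first show that, for $(i,j)\in\mathcal J$,
\begin{equation}\label{eq:cross}
2^{\max(i,j)}\le1/b,\qquad 2^{i+3j+(d-1)\min(i,j)}\le n^{2-c}b^{2s}.
\end{equation}
Write $2^i=n^x$, $2^j=n^y$ and $\rho=s/(2s+1)$. Then $x,y\ge1/(2s+d)-\eta$ and $sx+(s-1)y\le\rho+\eta$. By compactness, it suffices to prove strict inequalities between exponents on the possibly empty triangle obtained at $\eta=0$.

On that triangle $x<1/(2s+1)$. Since $s/(2s+d)>1/(2s+1)$, also $y<1/(2s+1)$. The function $F=x+3y+(d-1)\min(x,y)$ is largest on the side $sx+(s-1)y=\rho$, where
\[
F+2\rho=(2s+d)\min(x,y)+(2s+1)\max(x,y).
\]
This is piecewise linear, so we check the endpoints and the point $x=y$. At the endpoints $\min(x,y)=1/(2s+d)$, and the value is below $2$. At $x=y$ the value is $(4s+d+1)\rho/(2s-1)$, which is below $2$ because $d<4s-1-2/s$. This proves \eqref{eq:cross}.

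By \eqref{eq:proj}, $Q(\Delta,\Delta)=\sum_{i,j\ge j_0}Q(\Gamma_i\Delta,\Gamma_j\Delta)$, with terms of size $O(2^{-is-j(s-1)})$. The pairs outside $\mathcal J$ contribute $O(b^sn^{-\eta}\log n)$. There are $O(\log^2n)$ pairs in $\mathcal J$, so we may treat them one at a time.

Write $\hat\Delta^m=\Delta+e^m+\xi^m$. By \eqref{eq:proj} and \eqref{eq:cross}, $\|\partial^p\Gamma_j(\Delta+e^m)\|_\infty\le C\lambda^{s-p}$ at every level used. The terms $e^m$ change the conditional mean by $O((\lambda^{s-1}+\lambda^s/b)b^sn^{-c})$. By \eqref{eq:noise}, the two terms with one noise factor have second moments at most
\[
C2^i\lambda^{2s-2}/N\le Cb^{2s}\lambda^{2s-2}\log n,\qquad
C2^{3j}\lambda^{2s}/N\le Cb^{2s}(\lambda^s/b)^2\log n .
\]
For $Q(\Gamma_i\xi^1,\Gamma_j\xi^2)$, condition on either factor. Apply the second bound of \eqref{eq:noise} to the other factor, and then the first bound to the conditioning one. The second moment is at most
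\[
CN^{-2}\min\{2^{i+(d+2)j},\,2^{di+3j}\}=CN^{-2}2^{i+3j+(d-1)\min(i,j)} .
\]
The claim follows from \eqref{eq:exps} and \eqref{eq:cross}.
\end{proof}

\subsection{Proofs for Section \ref{sec:est}}

\begin{proof}[Proof of Theorem \ref{thm:reduce}]
(a) Removing $\zeta$ changes the integral defining $\hat\Theta$ by $O(1/\log^2n)$, by Lemma~\ref{lem:geom}(b). Truncating the gradient norms below at $c_0/2$ changes neither surface integral. Lemmas \ref{lem:geom}(c) and \ref{lem:pilot} then give $\hat\Theta-\Theta=o_p(1)$.

(b) For $|t|\le\log n$, put
\[
U_n(t):=\hat r^{-1}\sum_a(2a-1)\int_S\tilde\omega(y)\,\mu_a\big(y+tb\hat\beta_a(y)\nu(y)\big)\,d\cH(y).
\]
The arguments are in $\cX$ because of the cutoff $\zeta$. The identities \eqref{eq:ident} hold exactly for the estimated quantities. The first one gives
\[
[U_n]_s\le\hat r^{-1}b^s\sum_a\int_S|\tilde\omega|L_a\hat\beta_a^s\,d\cH=1 .
\]
Extend $U_n$ to an element of $\cU$ by holding its $k$th derivative constant on each remaining half-line. Off $\mathcal E$, put $U_n=0$.

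Since $h=\Delta$ on $S$, we have $\hat rU_n(0)=\int_S\zeta(w/G)\Delta\,d\cH$. The last term of $\bar V$ estimates the same integral with $1-\zeta$ in place of $\zeta$. By Lemma~\ref{lem:geom}(b), \eqref{eq:proj} and \eqref{eq:noise}, its conditional bias is $O(b^s/\log^2n)$ and its conditional variance is $O(1/(Nb\log^2n))=o(b^{2s})$. Lemmas \ref{lem:exp} and \ref{lem:quad} now give (b).

(c) Fix any sequence of realizations of $\cF_n$ in $\mathcal E$ along which $\|\tilde\tau_a-\tau_a\|_\infty\to0$. By linearity and the Cram\'er--Wold device, it suffices to treat one $\phi$ with $\|\phi\|_2=1$. In normal coordinates,
\begin{equation}\label{eq:g}
g_{a,\phi}(y+t\nu(y))=\frac1{b\,\mathsf J(y,t)}\cdot\frac{\tilde\omega(y)}{\hat\beta_a(y)}\,\phi\Big(\frac{t/b}{\hat\beta_a(y)}\Big).
\end{equation}
Since $|\tilde\omega|/\hat\beta_a\le C|\tilde\omega|^{s/(s+1)}$, this function is $O(1/b)$. Its support is within $Cb$ of $S$, so its $L^1$ norm is bounded. Lemma~\ref{lem:lin} gives
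\[
Z_n(\phi)-\int\phi\,U_n=\hat r^{-1}\big(\xi_1^*[g_{1,\phi}]-\xi_0^*[g_{0,\phi}]\big)+o(1).
\]
By \eqref{eq:jac}, continuity of $\tau_a$ and the second identity in \eqref{eq:ident},
\begin{equation}\label{eq:var}
\frac1n\sum_a\int g_{a,\phi}^2\tau_a^2=\frac{1+o(1)}{nb}\sum_a\int_S\frac{\tilde\omega^2\tilde\tau_a^2}{\hat\beta_a}\,d\cH=(1+o(1))\,\hat r^2 .
\end{equation}

If $d\ge2s+1$, the noise is an average of $|I_*|\sim n$ independent terms. Its variance is $(1+o(1))\hat r^2$, by \eqref{eq:var} and $\|\tilde\mu_a-\mu_a\|_\infty\to0$. Each term has third absolute moment $O(b^{-2})$, so the Lyapunov ratio is $O((nb)^{-1/2})\to0$.

If $d<2s+1$, we must remove the projection from \eqref{eq:lsvar}. The expression $(\tilde\omega/\hat\beta_a)\phi(t/(b\hat\beta_a))$ in \eqref{eq:g} is a uniformly continuous function of $(\tilde\omega,\tilde\tau_a,\hat\Theta,t/b)$, including at $\tilde\omega=0$. On $S$, the functions $\tilde\omega$ and $\tilde\tau_a$ have Lipschitz constants $O(\kappa+\log^2n)$. The normal coordinates are Lipschitz, and $\varrho=o(b)$. Hence $g_{a,\phi}$ has oscillation $o(1/b)$ on each cube of side $\varrho$. The cubes meeting its support have total volume $O(b)$, so $\|g_{a,\phi}-\Pi g_{a,\phi}\|_2^2=o(1/b)$. The two arms use different errors, and the variance is again $(1+o(1))\hat r^2$. Each error has coefficient $O(1/(nb))=o(\hat r)$, so Lyapunov's theorem applies.
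\end{proof}

For unbounded losses we need one more estimator:
\begin{equation}\label{eq:rough}
\text{for each }p<\infty\text{ there is }\check V\text{ with }\sup_{P\in\cP}\E_P|\check V-V(h)|^p\le C_pb^{sp}.
\end{equation}
To construct it, replace the last term of $\bar V$ by $\int_S(w/G)\Pi_{j_1}\hat\Delta^*d\cH$. By Lemmas \ref{lem:exp} and \ref{lem:quad}, \eqref{eq:proj} and \eqref{eq:noise}, the conditional mean squared error on $\mathcal E$ is $O(b^{2s})$. After truncation to a fixed interval containing all values of $V$, the unconditional one is $O(b^{2s}+1/n)=O(b^{2s})$. The median of $2m-1$ copies, computed on disjoint parts of the sample, has error above $tb^s$ with probability at most $C_mt^{-2m}$. Take $2m>p$.

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Apply Theorem~\ref{thm:reduce} with $\phi_1=K/\|K\|_2$ and $B_n=\int KU_n-U_n(0)$. Coverage follows because $\mathrm{cv}_\alpha(t)$ increases with $|t|$.
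\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unknown}]
Smooth the histogram by a partition of unity as in Lemma~\ref{lem:pilot}. By Bernstein's inequality, with probability $1-O(1/n)$ we have $\|\tilde f-f_0\|_\infty\le C\lambda_f$ and $\tilde f$ has a bounded Lipschitz constant. Include this event in $\mathcal E$. Lemma~\ref{lem:quad} and the arguments in the proof of Theorem~\ref{thm:reduce} then apply with weight $v_0\tilde f$. Use Lemma~\ref{lem:exp} with the true weight. Three new errors arise.

First, $V(\tilde h)$ is estimated with conditional variance $O(1/N)=o(b^{2s})$.

Second, changing the weight in $Q(\Delta,\Delta)$ costs $O(\lambda_f\lambda^{2s-1})$. This is $o(b^s)$, since
\[
\frac1{d+2}+\frac{2s-1}{2s+d}>\frac1{2s+3}+\frac{2s-1}{4s+1}>\frac s{2s+1}.
\]

Third, changing the weight in the linear term leaves $\int_S(v_0/G)\Delta(f_0-\tilde f)\,d\cH$, which the added sum estimates. As $\|\Gamma^f_j(f_0-\tilde f)\|_\infty\le C2^{-j}$, the omitted pairs contribute $O(b^sn^{-\eta}\log n)$. For small $\eta$, each of the $O(\log^2n)$ retained pairs satisfies
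\[
2^i\le1/b,\qquad2^j\le\lambda^sb^{-s}n^\eta\le\lambda^{-2s},\qquad2^{di+j}\le(b^{-s}n^\eta)^{\max(d/s,1)}\le n .
\]
The noise in $\hat\Delta_f$ is centered, is independent of $\xi^1$ given $\cF_n$, and obeys \eqref{eq:noise}. As in Lemma~\ref{lem:quad}, the three noise terms have second moments of order
\[
2^i\lambda_f^2/N,\qquad2^j\lambda^{2s}/N,\qquad2^{di+j}/N^2,
\]
and $e^1$ contributes $O(\lambda_fb^s)$. The total conditional mean squared error is $o(b^{2s})$. These bounds also preserve \eqref{eq:rough}.
\end{proof}

\subsection{Lemmas for the Efficiency Bound}

Theorem~\ref{thm:reduce} supplies finitely many coordinates of $Z$, while the lower bound will use compactly supported $U$. The next two lemmas show that neither restriction changes $R_s$.

\begin{lem}\label{lem:cut}
For $B<\infty$ and $\sigma>1$ there is $\chi\in C_c^\infty(\R)$, with $0\le\chi\le1$ and $\chi(0)=1$, such that $[\chi U]_s\le\sigma$ whenever $U\in\cU$ and $\max_{j\le k}|U^{(j)}(0)|\le B$.
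\end{lem}

\begin{proof}
Let $\psi:\R\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]$, and zero off $[-1,1]$. Take $\chi(t)=\psi(\theta\log(1+t^2))$ with $\theta$ small. Then $|\chi^{(j)}(t)|\le C\theta(1+|t|)^{-j}$ for $1\le j\le k+1$, and $|U^{(j)}(t)|\le C_B(1+|t|)^{s-j}$ for $j\le k$. For $|t|\le|t'|$,
\[
|\chi(t')-\chi(t)|\le\min\Big\{1,\frac{C\theta|t'-t|}{1+|t|}\Big\}\le\Big(\frac{C\theta|t'-t|}{1+|t|}\Big)^\gamma .
\]
Hence $\chi U^{(k)}$ has $\gamma$-H\"older constant at most $1+C_B\theta^\gamma$. Every other term in Leibniz's formula for $(\chi U)^{(k)}$ has derivative at most $C_B\theta|t|^{\gamma-1}$ in absolute value, and so has $\gamma$-H\"older constant $O(\theta)$.
\end{proof}

For $F\subset\cU$, let $R(F)$ be the minimax risk over $F$ in \eqref{eq:wn}. A bounded loss has limits at $\pm\infty$, so
\begin{equation}\label{eq:losscont}
\sup_x|\ell(\sigma x+t)-\ell(x)|\to0\qquad\text{as }(\sigma,t)\to(1,0).
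\end{equation}

\begin{lem}\label{lem:finite}
Let $\ell$ be a bounded loss and $\varepsilon>0$. There are a finite set $F\subset\cU$ of compactly supported functions and a rule $\delta$, using only finitely many $Z(\phi_j)$ with $\phi_j\in C_c(\R)$ orthonormal, such that
\[
R_s(\ell)\le\sup_{U\in\cU}\E_U\,\ell(\delta-U(0))\le R(F)+\varepsilon\le R_s(\ell)+\varepsilon .
\]
\end{lem}

\begin{proof}
Only the middle inequality needs proof. Take $\sigma>1$ close to one, put $\theta=\sqrt{\sigma^2-1}$, and draw independent white noises $W'$ and $W''$. Then $Z'=Z+\theta W'$ and $Z''=Z-W'/\theta$ are independent observations of $U$, and $Z'$ has noise level $\sigma$.

Choose $\varphi_0,\dots,\varphi_k\in C_c(\R)$ with $\int\varphi_i(t)t^jdt=\ind\{i=j\}$ for $j\le k$, and put $\hat p(t)=\sum_jZ''(\varphi_j)t^j$. The Taylor remainder of $U$ at zero is at most $|t|^s$. So there is $B$ such that $\max_{j\le k}|(U-\hat p)^{(j)}(0)|\le B$ with probability as close to one as we wish, uniformly over $\cU$. Take $\chi$ from Lemma~\ref{lem:cut}, with support in $[-T,T]$. On this event $U^\#:=\chi(U-\hat p)/\sigma$ belongs to $\cU_T$, the set of members of $\cU$ supported in $[-T,T]$. Given $Z''$,
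\[
Z^\#(\phi):=\sigma^{-1}\Big(Z'(\chi\phi)-\int\chi\phi\,\hat p\Big)+W''\big(\sqrt{1-\chi^2}\,\phi\big)
\]
is an observation of $U^\#$ in standard white noise.

The set $\cU_T$ is compact in the sup norm. On it, the risk functions of all rules are equicontinuous, by \eqref{eq:losscont} and because the laws of $Z$ under $U$ and $U'$ are within $\|U-U'\|_2$ in total variation. Let $F$ be a fine finite net of $\cU_T$. Let $\delta_F$ be a nearly minimax rule for $F$ based on the sufficient statistic $(Z(U))_{U\in F}$. Its risk on $\cU_T$ is at most $R(F)+\varepsilon/2$.

Put $\delta=\hat p(0)+\sigma\delta_F(Z^\#)$. Its error is $\sigma(\delta_F(Z^\#)-U^\#(0))$, so the inequality holds for $\sigma$ near one and $B$ large. The rule uses $Z$ only at the $\varphi_j$ and at $\chi U$ for $U\in F$. Take an orthonormal basis of their span.
\end{proof}

\begin{lem}\label{lem:embed}
Let $P_0$ be slack and $\varepsilon>0$. There is $\theta$ with $|\theta-1|<\varepsilon$ for which the following holds. To each compactly supported $U\in\cU$ correspond laws $P_{n,U}\in\cP$, with the same $q_a$ and $\sigma_a$ as $P_0$, such that $P_{n,U}\to P_0$ and
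\[
V(P_{n,U})=V(P_0)+\theta\,r_n(P_0)\,U(0)+o(b^s).
\]
Under $P_{n,0}$, the sample log likelihood ratios of finitely many $P_{n,U}$ converge jointly in law to $W(U)-\|U\|_2^2/2$.
\end{lem}

\begin{proof}
All quantities refer to $P_0$. The set $M'=M\cap\operatorname{int}\cX\cap\{w\ne0\}$ is a smooth hypersurface. By Lemma~\ref{lem:geom}(b), it carries the integrals in \eqref{eq:ident}. Choose $\chi\in C_c^\infty(M')$ with $0\le\chi<1$, close to one on most of $M'$. Approximate $\beta_a$ on its support by smooth positive functions $\bar\beta_a$, and rescale these by a common factor. By \eqref{eq:ident} we can arrange that
\[
\sum_a\int\frac{\chi^2L_a^2\bar\beta_a^{2s+1}}{\tau_a^2}\,d\cH=1,\qquad
\theta:=\frac1\Theta\sum_a\int\chi|\omega|L_a\bar\beta_a^s\,d\cH\in(1-\varepsilon,1+\varepsilon).
\]
On a fixed tubular neighborhood of the support of $\chi$, write $x=y+t\nabla h(y)/\|\nabla h(y)\|$ and define
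\[
u_a(x):=b^s\Lambda_a(x)\,U\big(\vartheta_a(x)/b\big),\qquad
\Lambda_a:=(2a-1)\operatorname{sgn}(w(y))\,\chi(y)L_a\bar\beta_a(y)^s,\qquad\vartheta_a:=\frac t{\bar\beta_a(y)} .
\]
Extend $u_a$ by zero. Let $P_{n,U}$ have regression functions $\mu_a+u_a$ and Gaussian errors.

\emph{Membership in $\cP$.} The functions $\Lambda_a$ and $\vartheta_a$ are smooth and fixed, so
\[
\nabla^ku_a=b^\gamma\Lambda_a\,U^{(k)}(\vartheta_a/b)\,(\nabla\vartheta_a)^{\otimes k}+\text{a term with Lipschitz constant }O(b^\gamma),
\]
and $\|\nabla^ku_a\|_\infty=O(b^\gamma)$. Consider the H\"older quotient of $\mu_a+u_a$ at two points. If both are outside the support of $u_a$, or their distance exceeds $\sqrt b$, it is at most $[\mu_a]_s+o(1)<L_a$. Otherwise both are within $2\sqrt b$ of $M$. The quotient of $\mu_a$ is then $o(1)$: for $\gamma<1$ because $\mu_a$ is smooth, and for $\gamma=1$ because $\nabla^s\mu_a=0$ on $M$. The quotient of $u_a$ is at most
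\[
\sup_{M'}|\Lambda_a|\,\|\nabla\vartheta_a\|^s+o(1)=L_a\max\chi+o(1).
\]
Hence $[\mu_a+u_a]_s\le L_a$ for large $n$. The other conditions hold because $\|u_a\|_{C^1}\to0$ and $\E|N(0,1)|^3<2$.

\emph{The functional.} Since $\|\nabla u_a\|_\infty\to0$, the zero of the CATE on the normal through $y$ moves to $t=-(u_1-u_0)(y)/\|\nabla h(y)\|+o(b^s)$. So $V$ increases by $\int_M\omega(u_1-u_0)\,d\cH+o(b^s)=\theta\Theta b^sU(0)+o(b^s)$.

\emph{The likelihood.} Given the design, the log likelihood ratios are jointly Gaussian, with means equal to minus half their variances. The covariance for $U$ and $U'$ is $\sum_i(u_{D_i}u'_{D_i}/\sigma^2_{D_i})(X_i)$. Its variance is $O(nb^{4s+1})\to0$. Its mean is $n\sum_a\int u_au'_a/\tau_a^2$, which tends to $\int UU'$ by the choice of $\bar\beta_a$.
\end{proof}

\subsection{Proofs for Section \ref{sec:eff}}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
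First let $\ell$ be bounded, and take $F$ and $\delta$ from Lemma~\ref{lem:finite}.

\emph{Lower bound.} Let $P_0\in\cN$ be slack. The laws $P_{n,U}$, $U\in F$, are eventually in $\cN$, and $r_n(P_{n,U})/r_n(P_0)\to1$. Let $\pi$ be a least favorable prior for the finite problem $F$, and let $\mathsf L_{n,U}$ be the likelihood ratios. By \eqref{eq:losscont}, the maximal risk of any estimator is at least
\[
\E_{P_{n,0}}\inf_{x\in\R}\sum_{U\in F}\pi(U)\,\mathsf L_{n,U}\,\ell(x-U(0)),
\]
up to an error that vanishes as $n\to\infty$ and then $\theta\to1$. The infimum is a nonnegative continuous function of the likelihood ratios. By Lemma~\ref{lem:embed} and Fatou's lemma, the lower limit is at least the Bayes risk in \eqref{eq:wn}. That risk is $R(F)\ge R_s(\ell)-\varepsilon$.

\emph{Upper bound.} Draw $\mathsf G\sim N(0,I_J)$ independently, fix a small $t>0$, and put
\[
\hat V:=\bar V+\hat r\,\delta\big((Z_n(\phi_j))_{j\le J}+t\mathsf G\big).
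\]
By Theorem~\ref{thm:reduce}(c) and Scheff\'e's lemma, the conditional law of $(Z_n(\phi_j)-\int\phi_jU_n)_j+t\mathsf G$ tends to $N(0,(1+t^2)I_J)$ in total variation. This law is within $C_Jt^2$ of $N(0,I_J)$. Total variation is invariant under shifts, and $U_n\in\cU$ is $\cF_n$-measurable. Therefore
\[
\E\,\ell(\delta-U_n(0))\le R_s(\ell)+\varepsilon+C_Jt^2\|\ell\|_\infty+o(1).
\]
By Theorem~\ref{thm:reduce}(a,b), $(\hat V-V(h))/r_n(P)=(1+o_p(1))(\delta-U_n(0))+o_p(1)$. Now use \eqref{eq:losscont}.

\emph{Unbounded losses.} Let $\ell_A(x)$ be $\ell$ evaluated at the projection of $x$ onto $[-2A,2A]$. Given estimators $T$ and $T_0$ of a number $v$, let $T^A$ be the projection of $T$ onto $[T_0-A,T_0+A]$. If $v$ is in this interval, projection moves $T$ toward $v$ without passing it. Otherwise $|T^A-v|\le2|T_0-v|$. Hence, for $A\ge1$ and some $p$ determined by $\ell$,
\[
\ell(T^A-v)\le\ell_A(T-v)+C|T_0-v|^p\,\ind\{|T_0-v|>A\}.
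\]
In \eqref{eq:wn}, take $T_0=Z(K)$ with $K\in\cK$. Its error has uniformly bounded moments, so $R_s(\ell_A)\uparrow R_s(\ell)$, and the lower bound extends to $\ell$. In the sample, project onto $\check V\pm Ab^s$, with $\check V$ from \eqref{eq:rough}. Since $\Theta$ is bounded above and below, the same argument shows that the estimator built for $\ell_{CA}$ has, after projection, limiting risk at most $R_s(\ell)$ plus a term that is arbitrarily small for large $A$. A diagonal argument over $A$, $\varepsilon$ and $t$ gives a single sequence of estimators.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:onesided}]
We need the following form of the duality in Donoho (1994), which we prove for compactly supported kernels. For $t>0$,
\begin{equation}\label{eq:dual}
\inf_{K\in\cK}\{\bias(K)+t\|K\|_2\}=\sup\{U(0):U\in\cU,\ \|U\|_2\le t\}=A_st^{2s/(2s+1)} .
\end{equation}
The second equality follows from the scaling $U\mapsto\theta^sU(\cdot/\theta)$. The Cauchy--Schwarz inequality gives ``$\ge$'' in the first.

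For the converse, call the infimum $m$. Let $\cU_0$ be the set of $U\in\cU$ whose Taylor polynomial at zero vanishes. The set $\cU_0\times\{g:\|g\|_2\le t\}$ is convex, and it is compact for locally uniform convergence of $U$ and weak convergence of $g$. The maximum over it of $\int K(g-U)$ is $\bias(K)+t\|K\|_2$. Sion's (1958) theorem allows the maximum and infimum to be exchanged for a separately affine and continuous function on two convex sets, one of them compact. So some pair $(U,g)$ satisfies $\int K(g-U)\ge m$ for all $K\in\cK$. Since $\cK$ is an affine space, $g-U$ annihilates every function in $C_c(\R)$ whose moments of orders $0,\dots,k$ vanish. Thus $g-U$ is a polynomial of degree at most $k$, with value at least $m$ at zero. Then $g\in\cU$, $\|g\|_2\le t$ and $g(0)\ge m$. This proves \eqref{eq:dual}.

Let $c>c^*$. By \eqref{eq:dual} with $t=z/2$, some $K\in\cK$ has $2\,\bias(K)+z\|K\|_2<c$. By Theorem~\ref{thm:clt}, the stated $\underline V$ has the required coverage. Its excess length is at most $\hat r\,(2\,\bias(K)+z\|K\|_2)$ with probability at least $1-\alpha'-o(1)$. So $c$ is attainable.

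Let $c<c^*$. By \eqref{eq:dual} and Lemma~\ref{lem:cut}, some compactly supported $U\in\cU$ has $2\|U\|_2<z$ and $2U(0)>c$. Apply Lemma~\ref{lem:embed} with $2\theta U(0)>c$. For a bound with the required coverage, the event $\{\underline V>V(P_{n,-U})\}$ has probability at most $\alpha+o(1)$ under $P_{n,-U}$. By the Neyman--Pearson lemma, its probability under $P_{n,U}$ is at most $\Phi(2\|U\|_2-z_{1-\alpha})+o(1)$, where $\Phi$ is the normal distribution function. This limit is below $1-\alpha'$. For large $n$, the event contains $\{V(P_{n,U})-\underline V\le c\,r_n(P_{n,U})\}$. So $c$ is not attainable.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:range}]
Start from the affine law, with Gaussian errors. Choose orthonormal coordinates $(x',t)$, centered at an interior point of $M$ where $w\ne0$, in which $h=G_0t$ with $G_0>0$. We use two scales. If $d>4s-1-2/s$, take $l_2=l_1$. Otherwise $d>2s^2-s$, and we take $l_2=l_1^s$. Fix them by $l_1^sl_2^{s-1}=n^\eta b^s$, with $\eta>0$ small.

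Divide a small fixed patch of $M$ into $m\asymp l_1^{1-d}$ cubes of side $l_1$. Let $\varphi_j(x')\in[0,1]$ be rescaled copies of one smooth bump, supported in these cubes. With $\psi$ as in Lemma~\ref{lem:cut}, put
\[
u_j=\theta l_1^s\varphi_j(x')\psi(t/l_1),\qquad v_j=\theta l_2^{s-1}\varphi_j(x')\,t\,\psi(t/l_2).
\]
Define two priors by adding $\sum_j\iota_j(u_j\pm v_j)$ to $\mu_1$, where the $\iota_j$ are independent random signs. The perturbations have H\"older seminorm $O(\theta)$ and tend to zero in $C^1$. For small fixed $\theta$, all the laws are in $\cP$.

Over cube $j$, the zero of the CATE is at
\[
t_\pm=-\iota_j\theta l_1^s\varphi_j\big/\big(G_0\pm\iota_j\theta l_2^{s-1}\varphi_j\big).
\]
For either sign $\iota_j$ we have $t_+-t_-\asymp l_1^sl_2^{s-1}\varphi_j^2$. So the prior means of $V$ differ by at least $cn^\eta b^s$. The prior standard deviations are $O(l_1^{s+(d-1)/2})$. These are of smaller order, since $d-1>2(s-1)$ in the first case and $d-1>2s(s-1)$ in the second.

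Now condition on the design. Let $\mathbf u$ and $\mathbf v$ be the vectors of values of $u_j/\sigma_1$ and $v_j/\sigma_1$ at the treated observations. The standardized residuals for cube $j$ have law $\frac12N(\mathbf z,I)+\frac12N(-\mathbf z,I)$ with $\mathbf z=\mathbf u\pm\mathbf v$. The score of this family in direction $\mathbf v$ is $(\mathbf v\cdot\mathbf y)\tanh(\mathbf z\cdot\mathbf y)-\mathbf z\cdot\mathbf v$. Its second moment is at most $C\|\mathbf z\|^2\|\mathbf v\|^2$. For $\|\mathbf z\|\le1$ this follows from $|\tanh x|\le|x|$; for $\|\mathbf z\|>1$ it holds because mixing does not increase Fisher information. Integrating from $\mathbf u-\mathbf v$ to $\mathbf u+\mathbf v$ bounds the squared Hellinger distance by $C(\|\mathbf u\|^2+\|\mathbf v\|^2)\|\mathbf v\|^2$.

Sum over the cubes and average over the design. The squared Hellinger distance between the two sample mixtures is at most
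\[
Cnl_2^{2s+1}l_1^{2s}(1+nl_1^d).
\]
At $\eta=0$ this is a negative power of $n$. In the first case it equals $C(nl_1^{4s+1}+n^2l_1^{4s+d+1})$ with $l_1=b^{s/(2s-1)}$. In the second it equals $C(l_1^{2s}+nl_1^{2s+d})$ with $l_1=b^{1/s}$. It therefore tends to zero for small $\eta$. An estimator with uniform error $O_p(b^s)$ would distinguish the two mixtures, which is impossible.
\end{proof}

\end{document}
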